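# Exponential rank lower bounds for AMUSEt on Gibbs chains and hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor train methods allow Koopman operators to be approximated on very large product bases. The AMUSEt algorithm of Nüske, Gelß, Klus and Clementi does this by a sweep of truncated singular value decompositions. Under a gap condition, it converges at fixed ranks as the amount of data grows. We show that the limit can miss the slow dynamics entirely. Let $p$ features form a Gibbs chain with bounded finite-range interactions, and let each carry a uniformly nondegenerate basis made of the constant and functions with values in $[0,1]$. If the final rank is at most $e^{cp}$, the limiting trial space is exponentially close to orthogonal to every sum of functions of at most $cp$ features. This includes the constant eigenfunction, which has tensor train rank one. For overdamped Langevin dynamics of such chains on a torus, all limiting eigenvalues are $O(1/p)$ at fixed lag time. We also study hidden Markov models whose state indicators are supplied as the first mode. If there are several states with distinct feature means, no fixed basis avoids exponential ranks. When the leading Gramian eigenvalues are simple, we determine the exact exponents.

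## 1 Introduction

Metastable and coherent sets are commonly computed from the leading spectrum of the Koopman operator, projected onto a space of trial functions. Products of univariate functions form a rich trial space, but its dimension is exponential in the number $p$ of features. The tensor train (TT) format [1] offers a way to work with such spaces. Building on [2], Nüske, Gelß, Klus and Clementi [3] introduced AMUSEt, which compresses the product basis one feature at a time. The approach has since been extended to generators and to incremental updates [4, 5].

The main theorem of [3] says that AMUSEt converges, in the limit of infinite data, to the Galerkin projection onto a *multi-linear spectral subspace*. It leaves open how large the ranks must be for this subspace to be useful. For the protein NTL9, the authors observe that passing from ten to twenty features requires larger ranks without improving the estimates. They suggest that the extra rank is needed to carry information along the train.

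Several earlier results concern related obstructions. Tensor product random fields require exponentially many terms for mean-square approximation [6, 7]. This does not imply that slow functions are lost: for independent centred features of small variance, the constant is the leading singular function. For product kernels, simple functions can have diverging norms [8], and regression on independent coordinates can require superpolynomially many samples [9]. Rescaling the kernel is a known remedy [10]. Dimension obstructions caused by the dynamics itself appear in [11, 12]. The effect studied below resembles Anderson's orthogonality catastrophe [13], and the sweep resembles Wilson's numerical renormalization group [14]. To our knowledge, none of this work bounds the overlap of slow functions with the subspaces produced by sequential truncation. For dependent features, these subspaces need not be invariant under the full Gramian.

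The contributions of this paper are the following.

- First, we show that AMUSEt needs exponential ranks for every Gibbs chain with bounded finite-range interactions, for nonnegative bases of the kind used in the molecular examples of [3] (Theorem 1). The interactions need not be weak, and the intermediate ranks are arbitrary. In particular, the loss occurs even if nothing is truncated before the last step.
- Second, under the same assumptions, we show that the projected spectrum collapses for smoothing dynamics. With $m$ independent samples, the ranks must reach a fixed power of the smaller of $m$ and the basis size (Corollaries 1 and 2).
- Finally, we treat features that are conditionally independent given a metastable state. If the state is hidden and one state has the largest Gramian eigenvalue, all large subexponential rank caps fail (Proposition 2). If the state indicators are included, we obtain a bound for arbitrary bases and, for simple leading Gramian eigenvalues, sharp thresholds (Theorem 2).

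Section 2 fixes the notation. Gibbs chains are analyzed in Section 3 and hidden Markov models in Section 4. Section 5 gives examples, and Section 6 states what remains open.

## 2 Basic Concepts

We recall the projected Koopman operator and then the subspaces computed by AMUSEt. The main symbols are listed below.

| Symbol | Description |
|---|---|
| $\mu$, $\widehat\mu$ | true distribution, distribution used by the sweep |
| $\lVert f\rVert$, $\lVert f\rVert_{\widehat\mu}$ | norms in $L^2_\mu$ and $L^2_{\widehat\mu}$ |
| $\lvert f\rvert$ | Euclidean norm of the coefficients of $f$ |
| $\mathbb G^{:k}$, $\mathcal P$ | multi-linear spectral subspace, $L^2_\mu$-projector onto $\mathbb G^{:p}$ |
| $\Lambda_k$, $\ell_k$ | largest and smallest eigenvalue kept at step $k$ |
| $E_I$ | conditional expectation given $x_j$, $j\notin I$ |

### 2.1 Galerkin Projection

Let a Markov process $\mathcal X_t$ have distribution $\mu$ at time $0$ and $\mu_\tau$ at time $\tau$. The Koopman operator $\mathcal K_\tau g(x)=\mathbb E[g(\mathcal X_\tau)\mid \mathcal X_0=x]$ is a contraction from $L^2_{\mu_\tau}$ to $L^2_\mu$. Its Galerkin projection onto trial spaces $\mathbb G,\mathbb G'$ is $\mathcal P_{\mathbb G}\mathcal K_\tau\mathcal P_{\mathbb G'}$. The singular values of this operator are used to find coherent sets. In the stationary case with $\mathbb G'=\mathbb G$, its eigenvalues are used to find metastable sets.

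### 2.2 Multi-linear Spectral Subspaces

Each feature $x_k$, $1\le k\le p$, carries a linearly independent basis $\psi_k(x_k)\in\mathbb R^{n_k}$ with $n_k\ge2$. Put $\Psi_I=\bigotimes_{k\in I}\psi_k$, and let $\mathbb V^{:k}$ be the span of $\Psi_{[1,k]}$. All intervals are intervals of integers. Coefficients of functions in $\mathbb V^{:k}$ refer to $\Psi_{[1,k]}$.

**Definition** (following [3, Section 5.2]). Fix a probability measure $\widehat\mu$ and ranks $r_0=1$, $1\le r_k\le r_{k-1}n_k$. Start from $\theta_0=1$. At step $k$, form the Gramian of $\theta_{k-1}\otimes\psi_k$ in $L^2_{\widehat\mu}$. Let the columns of $U_k$ be orthonormal eigenvectors for its $r_k$ largest eigenvalues, and set
$$\theta_k=U_k^\top(\theta_{k-1}\otimes\psi_k),\qquad \mathbb G^{:k}=\operatorname{span}\theta_k .$$
We call this procedure the *sweep*. Ties are resolved arbitrarily unless stated otherwise.

If $\widehat\mu$ is the empirical measure, $\mathbb G^{:p}$ is the trial space of AMUSEt [3, Section 5.3]. If no tie occurs at a truncation for $\widehat\mu=\mu$, nor in the construction of the second trial space, the AMUSEt operator converges almost surely to the corresponding Galerkin projection [3, Theorem 1]. Ordinary AMUSE is the case $r_k=n_1\cdots n_k$ for $k<p$.

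Let $\Lambda_k$ and $\ell_k$ be the largest and smallest eigenvalue kept at step $k$, with $\Lambda_0=\ell_0=1$. The components of $\theta_k$ have orthonormal coefficient vectors, so
$$\ell_k|f|^2\le\|f\|_{\widehat\mu}^2\le\Lambda_k|f|^2\qquad(f\in\mathbb G^{:k}).\tag{1}$$
The two sides differ by at most a power of the rank:

**Lemma 1.** *Suppose that for all $j\le k$ and $f_i\in\mathbb V^{:j-1}$,*
$$\beta_-\sum_i\|f_i\|_{\widehat\mu}^2\le\Big\|\sum_if_i\psi_{j,i}\Big\|_{\widehat\mu}^2\le\beta_+\sum_i\|f_i\|_{\widehat\mu}^2 ,$$
*where $\beta_->0$. Then $\Lambda_k\le(2r_k)^\kappa\ell_k$ with $\kappa=\log_2(\beta_+/\beta_-)$.*

*Proof.* Let $G$ be the Gramian of $\theta_{j-1}$. The Gramian at step $j$ lies between $\beta_-G\otimes\mathrm{Id}$ and $\beta_+G\otimes\mathrm{Id}$. Its decreasingly ordered eigenvalues $\sigma^2_{j,i}$ therefore satisfy
$$\sigma^2_{j,i}\ge\beta_-\sigma^2_{j-1,\lceil i/n_j\rceil},\qquad\Lambda_j\le\beta_+\Lambda_{j-1},$$
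where $\lceil i/n_j\rceil\le r_{j-1}$. Iterate the first inequality from $(j,i)=(k,r_k)$. The second index reaches $1$ after $t\le\min\{k,\lceil\log_2r_k\rceil\}$ steps. Hence $\ell_k\ge\beta_-^t\Lambda_{k-t}\ge(\beta_-/\beta_+)^t\Lambda_k$. ∎

## 3 Analysis for Gibbs Chains

The argument distinguishes two behaviours of the sweep. Where the kept eigenvalues are far apart, the largest one grows almost as fast as it would without truncation, and it outgrows the squared norm of the mean of the basis. Where they are close together, every kept function must depend on the most recent features. Both behaviours move the trial space away from functions of few variables.

### 3.1 Setting

Fix $A\ge1$, $\alpha_0>0$ and integers $R\ge1$, $n\ge2$. Throughout Section 3 we assume:

**(A1)** $\mu(dx)=Z^{-1}\prod_{k=1}^pw_k(x)\prod_{k=1}^p\nu_k(dx_k)$. Here the $\nu_k$ are arbitrary probability measures, $1\le w_k\le A$, and $w_k$ depends only on the $x_j$ with $k\le j\le k+R$.

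**(A2)** $n_k\le n$, $\psi_{k,1}=1$, $0\le\psi_{k,i}\le1$, and $\int\psi_k\psi_k^\top d\nu_k\succeq\alpha_0\mathrm{Id}$.

The standard example of (A2) is the constant together with a few Gaussian bumps. All constants in this section depend only on $A,R,n,\alpha_0$, and $C$ may change from line to line.

Put $\alpha=\alpha_0A^{-R-1}\le1$ and $B=A^{2R}$. Call disjoint intervals *separated* if at least $R$ indices lie between any two of them. The following standard facts are verified in the appendix.

**(F1)** Conditionally on any set of other variables, $\psi_k$ has Gramian at least $\alpha\,\mathrm{Id}$, and $\psi_{k,2}$ has mean at least $\alpha$.

**(F2)** If $[1,p]$ is cut in $t$ places, the density of $\mu$ with respect to the product of the marginals of the pieces lies in $[B^{-t},B^t]$. In particular, with $z=x_{>j}$ distributed according to its marginal,
$$B^{-1}\,\mathbb E_z\|F(\cdot,z)\|^2\le\|F\|^2\le B\,\mathbb E_z\|F(\cdot,z)\|^2.\tag{2}$$

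**(F3)** The conditional law of $x_I$ given all other variables depends only on those within distance $R$ of $I$. For separated intervals $I_i$, the blocks $x_{I_i}$ are independent given the remaining variables, and the projectors $E_{I_i}$ commute with product $E_{\cup I_i}$.

We treat finite and infinite data together. Let $\vartheta=(1+\alpha^2)^{1/4}$, so that $\vartheta^2\le2$. We say that $\widehat\mu$ is *accurate up to mode $k$* if
$$\vartheta^{-1}\|f\|^2\le\|f\|_{\widehat\mu}^2\le\vartheta\|f\|^2\qquad(f\in\mathbb V^{:k}).\tag{3}$$
The measure $\mu$ is accurate up to mode $p$. In Sections 3.1–3.3, we fix $k\ge1$ and assume (3).

By (F1), (3) and the Cauchy–Schwarz inequality, Lemma 1 applies with $\beta_-=\alpha/2$ and $\beta_+=n$. Moreover,
$$\Lambda_j\ge\gamma\Lambda_{j-1}\quad(1\le j\le k),\qquad\gamma=(1+\alpha^2)^{1/2}>1.\tag{4}$$
To see this, let $f$ be the leading component of $\theta_{j-1}$ and put $g=f\,(1+\alpha\psi_{j,2})/\gamma$. Then $|g|=1$, and (F1) with Jensen's inequality gives $\|g\|^2\ge(1+\alpha^2)\|f\|^2$. Passing to $\widehat\mu$ costs a factor $\vartheta^2=\gamma$.

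### 3.2 Flat and Steep Modes

For an interval $I$, let $a_I$ be the largest eigenvalue of $\mathbb E[\Psi_I\Psi_I^\top]$, and let $b_I=|\mathbb E\Psi_I|^2$. Note that $a_I\le n^{|I|}$. These two numbers are exponentially separated:

**Lemma 2.** *We have $b_I\le e^{-\delta|I|}a_I$, where $\delta=\log(1+\alpha^3/n^2)/(R+1)$.*

*Proof.* Choose a set $S\subset I$ of separated sites with $|S|\ge|I|/(R+1)$. Let $z$ collect all variables outside $S$. For $j\in S$, let $\Gamma_j(z)$ and $\bar\psi_j(z)$ be the conditional Gramian and mean of $\psi_j$. The function $\xi_j=e_2^\top\Gamma_j(z)^{-1}\psi_j$ satisfies
$$\mathbb E[\xi_j\psi_j\mid z]=e_2,\qquad\mathbb E[\xi_j\mid z]=0,\qquad\mathbb E[\xi_j^2\mid z]\le1/\alpha .$$
The second identity is the first component of the first.

Set $t=\alpha^2/n$, $h=\prod_{j\in S}(1+t\xi_j)$ and $y=(1+\alpha^3/n^2)^{|S|}$. Conditional independence gives $\|h\|^2\le y$. With $z'$ an independent copy of $z$, it also gives
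$$\mathbb E[h\Psi_I]\cdot\mathbb E\Psi_I=\mathbb E\Big[\Psi_{I\setminus S}(z)\cdot\Psi_{I\setminus S}(z')\prod_{j\in S}\big(\bar\psi_j(z)+te_2\big)\cdot\bar\psi_j(z')\Big].$$
All factors are nonnegative, and
$$te_2\cdot\bar\psi_j(z')\ge\alpha^3/n\ge(\alpha^3/n^2)\,\bar\psi_j(z)\cdot\bar\psi_j(z').$$
The expression is therefore at least $y$ times its value at $t=0$, that is, at least $yb_I$. By Cauchy–Schwarz, it is at most $(a_I\|h\|^2b_I)^{1/2}\le(a_Iyb_I)^{1/2}$. Thus $yb_I\le a_I$. ∎

Now choose integers $D$, $K$, $L$, in this order, such that
$$4B^{11}n^Re^{-\delta D/8}\le e^{-1},\qquad K=Dn^D,\qquad L\ge D,\quad\gamma^L\ge8K.\tag{5}$$
Call a mode $j\in[1,k]$ *flat* if $\Lambda_j<K\ell_j$, and *steep* otherwise.

**Lemma 3.** *If all modes of $I=(j,j+D]\subset[1,k]$ are steep, then $\Lambda_{j+D}\ge a_I\Lambda_j/(4B)$.*

*Proof.* For a vector-valued function $\phi$, let
$$\lambda(\phi)=\sup\Big\{\Big|\int h\phi\,d\widehat\mu\Big|^2:\|h\|_{\widehat\mu}\le1\Big\}$$
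be the largest eigenvalue of its Gramian. This quantity is invariant under orthogonal transformations of $\phi$ and subadditive under stacking of vectors. It also satisfies $\lambda(\phi\otimes\Psi_J)\le n^{|J|}\lambda(\phi)$.

The vector $\theta_{i-1}\otimes\psi_i$ is an orthogonal transform of $(\theta_i,\zeta_i)$, where the discarded part $\zeta_i$ has $\lambda(\zeta_i)\le\ell_i$. Using this successively for $i\in I$ gives
$$\lambda(\theta_j\otimes\Psi_I)\le\Lambda_{j+D}+n^D\sum_{i\in I}\ell_i\le2\Lambda_{j+D},$$
since $\ell_i\le\Lambda_i/K\le\Lambda_{j+D}/K$.

Let $f$ be the leading component of $\theta_j$. Let $g\in\operatorname{span}\Psi_I$ have a unit coefficient vector and $\|g\|^2=a_I$. By (2) and (3), $\lambda(\theta_j\otimes\Psi_I)\ge\|fg\|^2_{\widehat\mu}\ge\Lambda_ja_I/(2B)$. ∎

For flat modes we use the spaces
$$\mathbb W_j=\Big\{\sum_i\theta_{j,i}(x_{\le j})\,g_i(x_{>j}):g_i\in L^2_\mu\Big\}.$$
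They decrease from $\mathbb W_0=L^2_\mu$ to $\mathbb W_p=\mathbb G^{:p}$.

**Lemma 4.** *Let $j\ge L$ be flat and $I=(j-L,j]$. With $\eta=(\alpha/n)^L/(4B^2)$,*
$$\|F-E_IF\|^2\ge\eta\|F\|^2\qquad(F\in\mathbb W_j).$$

*Proof.* First take $f\in\mathbb G^{:j}$. Expand $f=\sum_if_i\Psi_{I,i}$, where $f_i\in\mathbb G^{:j-L}$ and $\Psi_{I,1}=1$. We have $|f|\ge|f_1|$, so (1), (3), (4) and (5) give
$$\|f\|^2\ge\frac{\ell_j}{2\Lambda_{j-L}}\|f_1\|^2\ge\frac{\gamma^L}{2K}\|f_1\|^2\ge4\|f_1\|^2.$$
Consequently $\|f\|^2/4\le\|f-f_1\|^2\le n^L\sum_{i\ne1}\|f_i\|^2$. For any square-integrable $h(x_{\le j-L})$, applying (F1) $L$ times yields
$$\|f-h\|^2\ge\alpha^L\sum_{i\ne1}\|f_i\|^2\ge\tfrac14(\alpha/n)^L\|f\|^2.$$
For $F\in\mathbb W_j$ and almost every $z=x_{>j}$, apply this to $f=F(\cdot,z)$ and $h=(E_IF)(\cdot,z)$. Integrate over $z$ and use (2) twice. ∎

### 3.3 The Lower Bound

For separated intervals $I_1,\dots,I_q$, define $\mathcal N=\sum_i(\mathrm{Id}-E_{I_i})$. This is a sum of commuting projectors, which counts the intervals on which a function depends. We have
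$$2^{-\mathcal N}=\prod_{i=1}^q\frac{\mathrm{Id}+E_{I_i}}2=2^{-q}\sum_{S\subset[1,q]}E^S,\qquad E^S=\prod_{i\in S}E_{I_i}.\tag{6}$$

**Proposition 1.** *There is a constant $c_1>0$ and a possibly empty family of separated intervals, each of length at most $L$, such that*
$$\|2^{-\mathcal N}f\|^2\le Cr_k^\kappa e^{-c_1k}\|f\|^2\qquad(f\in\mathbb G^{:p}).$$

*Proof.* Let $q=\lfloor k/(D+R)\rfloor$ and $\varepsilon=\delta/(8\log n)$.

*Case 1: at least $\varepsilon q$ modes are flat.* Select flat modes $L\le j_1<\dots<j_{q'}$ with consecutive differences at least $L+R$ and $q'\ge(\varepsilon q-L)/(L+R)$. The intervals $I_i=(j_i-L,j_i]$ are separated. Put $\mathcal M_i=(\mathrm{Id}+E_{I_i})/2$. By Lemma 4,
$$\|\mathcal M_iF\|^2=\|F\|^2-\tfrac34\|F-E_{I_i}F\|^2\le(1-3\eta/4)\|F\|^2\qquad(F\in\mathbb W_{j_i}).$$
For $i\ge2$, (F3) shows that $E_{I_i}$ involves only variables with index above $j_{i-1}$. It therefore preserves $\mathbb W_{j_{i-1}}$, and $\mathcal M_i$ maps $\mathbb W_{j_i}$ into $\mathbb W_{j_{i-1}}$. Applying $\mathcal M_{q'},\dots,\mathcal M_1$ in this order gives
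$$\|2^{-\mathcal N}f\|^2\le(1-3\eta/4)^{q'}\|f\|^2,$$
which is of the required form.

*Case 2: fewer than $\varepsilon q$ modes are flat.* Let $I_i=(i-1)(D+R)+[1,D]$ for $1\le i\le q$. These intervals are separated and lie in $[1,k-R]$. Fewer than $\varepsilon q$ of them contain a flat mode. Use Lemma 3 on the others, and the monotonicity of $\Lambda_j$ everywhere else. This gives
$$\Lambda_k\ge(4B)^{-q}n^{-\varepsilon Dq}\prod_{i=1}^qa_{I_i}.\tag{7}$$

Fix $S\subset[1,q]$ with $|S|\ge q/4$, and let $J=[1,k]\setminus\bigcup_{i\in S}I_i$. By (F2) with two cuts, the conditional law of $x_{I_i}$ has density at most $B^4$ with respect to its marginal. Up to the order of the factors, (F3) therefore gives the entrywise bound
$$0\le E^S\Psi_{[1,k]}\le B^{4q}\Big(\bigotimes_{i\in S}\mathbb E\Psi_{I_i}\Big)\otimes\Psi_J .$$
Now cut at both ends of each $I_i$. By (F2), the Gramian of $\Psi_J$ is entrywise at most $B^{2q}$ times the tensor product of the Gramians of its pieces. At most $qR+D+R$ sites of $[1,k]$ lie outside all the $I_i$.

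The spectral radius of a nonnegative matrix is monotone in its entries. Hence the $L^2_\mu$-Gramian of $E^S\Psi_{[1,k]}$ has largest eigenvalue at most
$$B^{10q}n^{qR+D+R}\prod_{i\in S}b_{I_i}\prod_{i\notin S}a_{I_i}\le B^{10q}n^{qR+D+R}e^{-\delta Dq/4}\prod_{i=1}^qa_{I_i},$$
where we used Lemma 2.

For $f\in\mathbb G^{:k}$, Lemma 1, (1) and (3) give $|f|^2\le2(2r_k)^\kappa\|f\|^2/\Lambda_k$. Combining this with (7) and (5), we find
$$\|E^Sf\|^2\le Cr_k^\kappa\big(4B^{11}n^Re^{-\delta D/8}\big)^q\|f\|^2\le Cr_k^\kappa e^{-q}\|f\|^2.$$
The operator $E^S$ involves only $x_{\le k}$. By (2), the bound extends to $\mathbb W_k\supset\mathbb G^{:p}$ at the cost of a factor $B^2$.

By Hoeffding's inequality, the fraction of sets $S$ with $|S|<q/4$ is at most $e^{-q/8}$. For these sets we use $\|E^Sf\|\le\|f\|$. Convexity in (6) gives
$$\|2^{-\mathcal N}f\|^2\le(Cr_k^\kappa e^{-q}+e^{-q/8})\|f\|^2.\qquad∎$$

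Let $\mathcal D(h)=\sum_{j=1}^p\|h-E_{\{j\}}h\|^2$ be the Dirichlet form of single-feature resampling. We can now prove the main result.

**Theorem 1.** *Assume (A1) and (A2). There are $c,C>0$, depending only on $A,R,n,\alpha_0$, with the following property. Suppose that $\widehat\mu$ is accurate up to mode $k$ and that $r_k\le e^{ck}$. Then, whatever the other ranks are:*

*(i) If $h$ is a sum of square-integrable functions of at most $ck$ features each, then $\|\mathcal Ph\|^2\le Ce^{-ck}\|h\|^2$.*

*(ii) Every $h\in L^2_\mu$ satisfies $\|\mathcal Ph\|^2\le Ce^{-ck}\|h\|^2+C\,\mathcal D(h)/k$.*

*For $\widehat\mu=\mu$, one may take $k=p$.*

*Proof.* Take $\mathcal N$ from Proposition 1 and set $c=c_1/(\kappa+1+\log4)$. If $h$ lies in the spectral subspace $\{\mathcal N\le ck\}$, then for $f\in\mathbb G^{:p}$,
$$\langle f,h\rangle^2\le\|2^{-\mathcal N}f\|^2\,\|2^{\mathcal N}h\|^2\le Ce^{-ck}\|f\|^2\|h\|^2.$$
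A function of at most $ck$ features is fixed by all but at most $ck$ of the $E_{I_i}$. It therefore lies in this subspace, and so does any sum of such functions. This proves (i).

For general $h$, Lemma 5 in the appendix gives $\langle h,\mathcal Nh\rangle\le C\mathcal D(h)$. The component of $h$ in $\{\mathcal N>ck\}$ thus has squared norm at most $C\mathcal D(h)/(ck)$. Applying the preceding bound to the other component proves (ii). ∎

**Remark 1.**

(i) The exponential order is optimal, since ranks $n^p$ retain the whole basis. The constant $c$ obtained here is very small.

(ii) The TT format itself can represent many of the lost functions cheaply. The constant has TT rank one, and a sum of univariate functions has TT rank at most two.

(iii) The sign condition in (A2) cannot simply be dropped. If the nonconstant basis functions are centred and have covariance below $\mathrm{Id}$, the rank-one sweep returns the constants. Section 4.2 shows that centring is nevertheless no general remedy.

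### 3.4 Consequences for Koopman Models

**Corollary 1.** *Assume (A1) and (A2), and let $\widehat\mu=\mu$ and $r_p\le e^{cp}$.*

*(i) If $\mathcal D(\mathcal K_\tau g)\le\Theta\|g\|^2_{\mu_\tau}$ for all $g$, then $\|\mathcal P\mathcal K_\tau\mathcal P_{\mathbb G'}\|^2\le Ce^{-cp}+C\Theta/p$ for every second trial space $\mathbb G'$.*

*(ii) Consider the stationary diffusion $d\mathcal X_t=-\nabla V(\mathcal X_t)\,dt+\sqrt2\,dW_t$ on $(\mathbb R/2\pi\mathbb Z)^p$. Let $V=\sum_kV_k$, where $V_k$ is smooth, depends only on $x_k,\dots,x_{k+R}$, and takes values in $[0,\log A]$. Then every eigenvalue of $\mathcal P\mathcal K_\tau\mathcal P$ is at most $Ce^{-cp}+C/(\tau p)$.*

*Proof.* Part (i) is Theorem 1(ii) applied to $h=\mathcal K_\tau g$.

In (ii), (A1) holds with uniform $\nu_k$ and $w_k=Ae^{-V_k}$. The conditional density of one feature varies by a factor of at most $A^{R+1}$. The Poincaré inequality on the circle therefore gives $\mathcal D(h)\le A^{R+1}\|\nabla h\|^2$. By the spectral theorem,
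$$\|\nabla\mathcal K_{\tau/2}g\|^2\le\sup_{\lambda\ge0}\lambda e^{-\lambda\tau}\,\|g\|^2=\|g\|^2/(e\tau).$$
Since $\|\mathcal P\mathcal K_\tau\mathcal P\|=\|\mathcal P\mathcal K_{\tau/2}\|^2$, the claim follows from (i). ∎

In (ii), the projection onto the full product basis has the eigenvalue one exactly. The next result shows that the defect in the trial space is already present for finite samples.

**Corollary 2.** *Assume (A1) and (A2). Let $\widehat\mu$ be the empirical measure of $m$ independent samples from $\mu$, and put $r_*=\min\{m,\dim\mathbb V^{:p}\}$. There is a constant $c'>0$ such that, with probability at least $1-Cm^{-1/2}$, every sweep with all ranks at most $r_*^{c'}$ satisfies*
$$\|\mathcal Ph\|^2\le Cr_*^{-c'}\|h\|^2$$
*for all sums $h$ of square-integrable functions of at most $c'\log r_*$ features each. The ranks may depend on the data.*

*Proof.* Let $k=\lfloor\log r_*/(4\log(n/\alpha))\rfloor\le p$. If $k=0$, then $r_*$ is bounded and the claim is trivial.

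Otherwise, the Gramian of $\Psi_{[1,k]}$ is at least $\alpha^k\mathrm{Id}$ by (F1). Its empirical estimate has mean squared Frobenius error at most $n^{2k}/m$. An error of at most $(1-1/\vartheta)\alpha^k$ implies (3). By Markov's inequality, (3) thus fails with probability at most $C(n/\alpha)^{2k}/m\le Cm^{-1/2}$. Apply Theorem 1(i) with $c'=c/(8\log(n/\alpha))$, for which $c'\log r_*\le ck$. ∎

Rank $r_*$ suffices to represent the data tensor exactly. So AMUSEt needs a fixed power of the rank at which no compression takes place. Note that Corollary 2 concerns the trial space in the true norm, not the in-sample eigenvalues.

## 4 Analysis for Hidden Markov Models

We now let all features respond to one collective metastable state, as in the hidden Markov models of molecular kinetics [15]. Throughout this section, $\widehat\mu=\mu$.

The state $s\in\{1,\dots,M\}$ evolves over one lag time by a transition matrix $T$ with positive stationary distribution $\pi$. At each time, $p$ features are drawn afresh and independently from a distribution $\nu_s$. Let $\mu$ be the stationary law of $(s,x)$, and let $\chi_s$ be the indicator of state $s$. Then
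$$\mathcal K_\tau=\sum_{s,t}T_{st}\,\chi_s\,\langle\chi_t,\cdot\rangle/\pi_t,\tag{8}$$
so the nonzero eigenvalues of $\mathcal K_\tau$ are those of $T$.

Every feature carries the same basis $\psi\in\mathbb R^n$, $n\ge2$, independent of $p$. We assume only that its span contains the constant and that each $\Gamma_s=\int\psi\psi^\top d\nu_s$ is finite and positive definite. Let $a_s$ be the largest eigenvalue of $\Gamma_s$, and put $\bar\psi_s=\int\psi\,d\nu_s$.

If $v\cdot\psi=1$, then $\bar\psi_s=\Gamma_sv$ and $v^\top\Gamma_sv=1$. Hence
$$|\bar\psi_s|^2\le a_s,\qquad\text{with equality only if }\bar\psi_s=v/|v|^2.\tag{9}$$
Indeed, equality forces $\Gamma_sv=a_sv$, and $v\cdot\bar\psi_s=1$ then gives $a_s=|v|^{-2}$.

### 4.1 Hidden States

First let the sweep see only the features. Suppose for a moment that the means $\bar\psi_s$ are linearly independent, and choose $g_s\in\operatorname{span}\psi$ with $\int g_s\,d\nu_t=\delta_{st}$. The average $p^{-1}\sum_kg_s(x_k)$ has TT rank at most two and lies within $O(p^{-1/2})$ of $\chi_s$. Additional features thus make the metastable sets easier to represent. Their effect on AMUSEt is the opposite.

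**Proposition 2.** *Let $M\ge2$ and $a_1>a':=\max_{s\ne1}a_s$. Use the ranks $r_k=\min\{r,n^k\}$. There are $r_{\min},C,c,\kappa>0$, independent of $p$ and $r$, such that for $r\ge r_{\min}$ the second singular value of $\mathcal P\mathcal K_\tau\mathcal P$ is at most $Cr^\kappa e^{-cp}$. If $|\bar\psi_1|^2<a_1$, the same holds for the first.*

*Proof.* Let $f$ be the leading component of $\theta_k$. The states $s\ne1$ contribute at most $(a')^k$ to $\|f\|^2=\Lambda_k$. Multiply $f$ by $u\cdot\psi(x_{k+1})$, where $u$ is a leading unit eigenvector of $\Gamma_1$. This shows
$$\Lambda_{k+1}\ge a_1\big(\Lambda_k-(a')^k\big).$$
Choose $k_0$ with $\sum_{k\ge k_0}(a'/a_1)^k\le\pi_1/2$, and let $r_{\min}=n^{k_0}$. Nothing is truncated up to step $k_0$, so $\Lambda_k\ge\pi_1a_1^k$ for $k\le k_0$. The recursion gives $\Lambda_p\ge\pi_1a_1^p/2$.

Lemma 1 applies with $\beta_-=\min_s\lambda_{\min}(\Gamma_s)$ and $\beta_+=a_1$. For $f\in\mathbb G^{:p}$, we obtain
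$$\langle f,\chi_s\rangle^2\le|\bar\psi_s|^{2p}|f|^2\le\frac{2(2r)^\kappa}{\pi_1}\Big(\frac{|\bar\psi_s|^2}{a_1}\Big)^p\|f\|^2.$$
By (9), the last ratio is below one for $s\ne1$. After projection, the terms of (8) with $s\ne1$ therefore obey the claimed bound. The terms with $s=1$ form an operator of rank at most one, which also obeys the bound if $|\bar\psi_1|^2<a_1$. ∎

### 4.2 Observed States and Sharp Thresholds

Now add a mode $0$ with basis $(\chi_1,\dots,\chi_M)$ in front of the features. The algorithm is thus given the exact metastable sets, and for $p=0$ it is exact at rank $M$.

Let $(\lambda_{s,i},u_{s,i})$ be orthonormal eigenpairs of $\Gamma_s$, with $\lambda_{s,1}=a_s$. To a *word* $(s,i_1,\dots,i_k)$ we associate the function $\chi_s\prod_ju_{s,i_j}\cdot\psi(x_j)$. For fixed $k$, these functions have orthonormal coefficients and are orthogonal in $L^2_\mu$. Their squared norms are the *weights* $\pi_s\prod_j\lambda_{s,i_j}$.

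We resolve ties by choosing among words, in any manner. No choice arises under the gap condition of [3]. By induction, step $k$ of the sweep keeps the $r_k$ heaviest one-letter extensions of the words kept before.

The numbers $\omega_{s,i}=(u_{s,i}\cdot\bar\psi_s)^2/\lambda_{s,i}$ sum to $v^\top\Gamma_sv=1$. Expanding $\chi_s$ in words shows that
$$F_s:=\|\mathcal P\chi_s\|^2/\pi_s$$
is the probability that the random word $(s,i_1,\dots,i_p)$, with independent letters of law $\omega_s$, is kept to the end. The function $\mathcal P\chi_s$ vanishes outside state $s$. By (8), the nonzero eigenvalues of $\mathcal P\mathcal K_\tau\mathcal P$ are therefore those of
$$T\operatorname{diag}(F_1,\dots,F_M).\tag{10}$$

Let $H(y)=-\sum_iy_i\log y_i$ and $d_s=\sum_i\omega_{s,i}\log\lambda_{s,i}$. Define
$$\rho_s=\max\Big\{H(y):\ \sum_iy_i\log\lambda_{t,i}\ge d_s\text{ for some state }t\Big\},$$
where $y$ ranges over probability vectors. The vector $y=\omega_s$ is always admissible. Treating logarithms of eigenvalues as sums of independent variables is the method of [6]. We apply it to the spectral measure of $\chi_s$ and follow the sums through the whole sweep.

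**Theorem 2.** *In the model with observed states, the following statements hold.*

*(i) For all ranks, with $\kappa_s=\log_2\operatorname{cond}(\Gamma_s)$,*
$$F_s\le(2r_p)^{\kappa_s}\big(|\bar\psi_s|^2/a_s\big)^p .$$
*If the means $\bar\psi_s$ are pairwise distinct, then $|\bar\psi_s|^2<a_s$ for all states but at most one, whichever basis of $\operatorname{span}\psi$ is used.*

*(ii) Suppose that each $a_s$ is a simple eigenvalue of $\Gamma_s$. Use the ranks $r_k=\min\{r,Mn^k\}$, where $p^{-1}\log r\to\rho\in(0,\infty)$ as $p\to\infty$. Then*
$$F_s\to1\ \text{ if }\rho>\rho_s,\qquad F_s\to0\ \text{ if }\rho<\rho_s .$$
*If $\rho$ differs from all $\rho_s$, the spectrum of (10) converges to that of the principal submatrix of $T$ on $\{s:\rho_s<\rho\}$, padded with zeros.*

*Proof.* (i) If no word starting with $s$ survives, then $F_s=0$. Otherwise, the kept words starting with $s$ form a sweep for the measure $\nu_s^{\otimes p}$. This sweep has final rank at most $r_p$ and largest eigenvalue $a_s^p$. By Lemma 1, each $f$ in its trial space satisfies
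$$\Big(\int f\,d\nu_s^{\otimes p}\Big)^2\le|\bar\psi_s|^{2p}|f|^2\le(2r_p)^{\kappa_s}\big(|\bar\psi_s|^2/a_s\big)^p\int f^2\,d\nu_s^{\otimes p}.$$
This is the bound on $F_s$. The second claim follows from (9), since distinctness of the means is preserved by a change of basis.

(ii) Nothing is discarded up to step $k_0=\min\{p,\lfloor\log(r/M)/\log n\rfloor\}$, and $k_0\to\infty$. Each later step keeps exactly $r$ words.

Suppose $\rho>\rho_s$, and fix $\rho'\in(\rho_s,\rho)$. By compactness, there is $\varepsilon>0$ such that $H(y)\le\rho'$ whenever $\sum_iy_i\log\lambda_{t,i}\ge d_s-\varepsilon$ for some $t$. The letter frequencies of any word with $k$ letters and weight at least $e^{k(d_s-\varepsilon)}$ satisfy this inequality.

There are at most $(k+1)^n$ frequency vectors $y$, and at most $e^{kH(y)}$ letter sequences for each [16, Chapter 11]. For large $p$, the number of such words is thus at most $M(p+1)^ne^{p\rho'}<r$. By the strong law of large numbers, with probability tending to one, every prefix of the random word with $k\ge k_0$ letters has weight at least $e^{k(d_s-\varepsilon)}$. In that event it is never discarded. Hence $F_s\to1$.

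Suppose $\rho<\rho_s$, and take an admissible pair $(t,y)$ with $H(y)>\rho$. Since $H(y)>0$ and $a_t$ is simple, we can move a little mass to the index $1$ and obtain
$$H(y)>\rho,\qquad\sum_iy_i\log\lambda_{t,i}>d_s+\varepsilon$$
for some $\varepsilon>0$.

Consider the words $(t,i_1,\dots,i_p)$ whose prefixes with $k\ge k_0$ letters all have weight above $e^{k(d_s+\varepsilon)}$. Their probability under $y^{\otimes p}$ tends to one. By the law of large numbers, all but a vanishing part of this probability is carried by words of probability $e^{-p(H(y)+o(1))}$. For large $p$, there are therefore more than $r$ of them, and a prefix of one is discarded at some step $k>k_0$.

All words kept at that step have weight above $e^{k(d_s+\varepsilon)}$. The step $k$ is deterministic and tends to infinity with $p$. The probability that the random word for state $s$ is this heavy after $k$ letters thus tends to zero. Hence $F_s\to0$. The statement on the spectrum follows from (10). ∎

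**Remark 2.** It matters that the basis is fixed as $p$ grows. Take $\psi=(1,\epsilon g)$ with $g$ fixed and $p\epsilon^2\to0$. Then $1\le a_s\le1+O(\epsilon^2)$, and all other eigenvalues of $\Gamma_s$ are $O(\epsilon^2)$. From $\sum_i\omega_{s,i}\lambda_{s,i}=|\bar\psi_s|^2\ge1$ we get $\omega_{s,1}=1-O(\epsilon^2)$. For large $p$, the sweep of rank $M$ keeps exactly the words $(s,1,\dots,1)$, so $F_s=\omega_{s,1}^p\to1$. In this model, damping the nonconstant functions removes the obstruction without changing the full trial space. This is the analogue of the bandwidth scaling in [10].

## 5 Examples

We evaluate the thresholds of Theorem 2 for binary contact features $x_k\in\{0,1\}$ with the basis $\psi=(1,x)$.

### 5.1 Irrelevant Contacts

Let every $\nu_s$ be a fair coin, so that the features carry no information about the state. Then $\Gamma_s$ has the eigenvalues $(3\pm\sqrt5)/4$, and $\omega_{s,2}=1/2-1/\sqrt5$. All thresholds equal $H(\omega_s)\approx0.207$. For every $T$, the critical rank is $e^{(\rho_s+o(1))p}$ with $e^{\rho_s}\approx1.23$. To exponential order, ten further irrelevant contacts multiply it by about eight.

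### 5.2 Informative Contacts

Let $M=2$, with contacts formed with probability $1/2$ in state $1$ and $1/10$ in state $2$. Then $d_1\approx0.168$ and $d_2\approx0.008$, which gives $\rho_1\approx0.207$ and $\rho_2\approx0.397$.

For $0<\rho<\rho_1$, all eigenvalues tend to zero. For $\rho>\rho_2$, the true eigenvalues $1$ and $T_{11}+T_{22}-1$ are recovered. In between, the limiting eigenvalues are $T_{11}$ and $0$. The output can thus be stable over an exponentially wide range of ranks while describing the chain killed on entering state $2$.

## 6 Summary

For bounded finite-range Gibbs chains and bases satisfying (A2), the convergence theorem of [3] cannot be strengthened to an accuracy guarantee at subexponential ranks. This is true even for an eigenfunction of TT rank one that belongs to the basis. For conditionally independent features with observed states and distinct means, no fixed change of basis helps. For simple leading Gramian eigenvalues, the thresholds are given by an explicit entropy formula.

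These results agree qualitatively with the NTL9 observation in [3], but we have not analyzed those data. They do not cover the higher-order CUR variant of [3]. We also do not know whether Theorem 1 extends to arbitrary interaction graphs or to arbitrary orderings of the features.

## Appendix: Auxiliary Results

**Lemma 5.** *Under (A1) and (A2), the facts (F1)–(F3) hold. Moreover, for every interval $I$ with $|I|\le L$,*
$$\|h-E_Ih\|^2\le A^{2(L+R)}\sum_{j\in I}\|h-E_{\{j\}}h\|^2.$$

*Proof.* Given all other variables, $x_I$ has a density with respect to $\nu_I=\bigotimes_{j\in I}\nu_j$. This density is proportional to the product of those $w_k$ that involve $I$. No $w_k$ involves two separated intervals, which proves (F3).

At most $|I|+R$ factors involve $I$, so the density lies between $A^{-|I|-R}$ and $A^{|I|+R}$. For $|I|=1$ this gives the Gramian bound in (F1), and the bound persists when some conditioning variables are averaged out. The bound on the mean follows from $\psi_{k,2}\ge\psi_{k,2}^2$.

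For (F2), at most $R$ factors cross a given cut. Write $\mu=w\,(\mu'\otimes\mu'')/Z'$, where $\mu',\mu''$ are probability measures and $w,Z'\in[1,A^R]$. The density of $\mu$ with respect to the product of its two marginals is
$$\frac{wZ'}{\int w\,d\mu'\,\int w\,d\mu''}\in[B^{-1},B].$$
This comparison is preserved under marginalization, so it can be iterated over several cuts.

Finally, fix the variables outside $I$. The Efron–Stein inequality [17, Theorem 3.1] states that
$$\operatorname{Var}_{\nu_I}(h)\le\sum_{j\in I}\int(h-g_j)^2\,d\nu_I$$
for any functions $g_j$ not depending on $x_j$. Take $g_j=E_{\{j\}}h$. A variance is the minimal squared distance to the constants. Replacing $\nu_I$ by the conditional law therefore costs a factor of at most $A^{L+R}$ on each side. Averaging over the fixed variables completes the proof. ∎
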